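# The Price of Delay in Non-stationary Bandits with Intermediate Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** When rewards arrive late and the environment keeps changing, a learner can act on immediate signals whose relation to the reward is stable. Vernade, György, and Mann introduced this bandit problem with $K$ arms, $S$ signals, $\Gamma$ changes, delay $D$, and horizon $T$, and left its optimal regret open. They conjectured the bound $\tilde O(\sqrt{(\Gamma+1)KST}+D)$. We prove that the minimax regret is
$$\tilde\Theta\Big(\min\Big\{T,\ \sqrt{(\Gamma+1)KT}+D\min\{S,\Gamma+1\}\Big\}\Big).$$
Thus, the number of signals does not enter the first term, while the conjectured delay term is too small. Our policy knows neither $\Gamma$ nor $D$, and its delay term is optimal up to an absolute constant. It is also nearly optimal under gradual drift and keeps a guarantee when the signals are misleading. For any class of signal-to-reward maps with two signals of known rewards 0 and 1, we show that the sequential fat-shattering dimension determines the price of delay up to logarithmic factors.

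## I. Introduction

An online learner is often judged by outcomes that it sees long after acting. Consider a health agency that chooses one of several campaigns each day. Mobility data and rapid tests respond at once, whereas hospital admissions follow weeks later. The public's response to a campaign may change in the meantime, so the admissions describe a situation that no longer exists. However, the link from the early indicators to the admissions is much more stable.

Vernade, György, and Mann [2] formalized such problems as non-stationary delayed (NSD) bandits with intermediate observations. An arm produces an immediate signal from a changing distribution. The signal then produces a delayed reward through a fixed but unknown map. Their sliding-window policy is tuned to the number of changes and has a worst-case bound of order $T^{2/3}$. They pose the optimal regret as an open problem and conjecture that it is $\tilde O(\sqrt{(\Gamma+1)KST}+D)$ [2, Sec. 4.3].

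We solve this problem by building on the approach of Ghoorchian and Maghsudi [1] to causally related rewards. Their policy learns a fixed structural equation model (SEM) from all delayed data and forgets only the changing exogenous inputs. In their analysis, finitely many independent inputs determine the structure, after which the age of the data no longer matters for it. Delay then enters through a counting argument that charges $D$ rounds per forgetting window.

Our policy, NSD-Audit, turns this into a budget: a fixed structure can surprise the learner only a limited number of times. The policy forecasts the missing rewards from the signals and audits each forecast when the rewards arrive. Every failed audit halves the set of candidate structures. We therefore charge $D$ rounds per change or per halving, whichever is fewer, separately at each level of accuracy.

### A. Related Works

Prediction of delayed outcomes from proxies was studied in [4]. Separate memories for the fixed and changing parts of the model already appear in [2].

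Esposito et al. [3] study intermediate observations under *static* regret, which compares with one fixed arm. They also prove a lower bound of order $\min\{SD,\sqrt{DT}\}$ by repeatedly introducing fresh signals. Our lower bound for finitely many signals uses the same device, and we regard the failure of the conjectured additive $D$ as implicit in their work. Our main contributions are the matching upper bound for dynamic regret and the characterization for general classes.

Without delay, the optimal rates under switches and drift are known up to logarithms [5], [6]. They are achievable without knowing the amount of change [7]–[10], and we take randomly scheduled re-exploration from these works. Delay is additive in stationary stochastic bandits [11]–[13]. In adversarial convex optimization, it multiplies the dynamic regret [14].

Our forecaster is the halving algorithm [15], applied to window averages. The observation that delay multiplies a mistake bound by about $D$ is in the spirit of [16]. The cover in Lemma 5 is due to [17], [18].

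Section II states the model and Section III the policy. Section IV contains the results, Section V works out examples, and Section VI concludes. All proofs of the theorems are in the Appendix.

## II. Problem Formulation

There are $K\ge2$ arms, a horizon $T\ge K$, and an integer delay bound $1\le D\le T$. The agent knows a signal space $\mathcal Z$ and a nonempty class $\mathcal F$ of maps $\mathcal Z\to[0,1]$. All maps are assumed measurable, which is automatic if $\mathcal Z$ is countable. Before play, the environment fixes distributions $Q_t(\cdot\mid a)$ on $\mathcal Z\times[0,1]$.

**Game Protocol:** In round $t$:

1. The agent picks $a_t\in[K]$.
2. The environment draws $(z_t,y_t)\sim Q_t(\cdot\mid a_t)$ and reveals the signal $z_t$.
3. The reward $y_t$, labeled with $t$, is revealed at the end of round $t+D_t$, where $1\le D_t\le D$.

Let $\mu_t(a)$ be the mean reward under $Q_t(\cdot\mid a)$. The environment is *$\zeta$-consistent* if some $f^*\in\mathcal F$ satisfies
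$$\big|\mu_t(a)-\mathbb E_{Q_t(\cdot\mid a)}f^*(z)\big|\le\zeta\qquad\text{for all }t,a .$$
Every environment is 1-consistent. It is *realizable* if the law of $y$ given $z$ does not depend on $(t,a)$ and has mean $f^*(z)$ for some $f^*\in\mathcal F$. In that case, $\zeta=0$. The model of [2] is the realizable case with $\mathcal Z=[S]$, $\mathcal F=[0,1]^S$, and $D_t=D$.

Let $\Gamma$ be the number of $t<T$ with $Q_{t+1}\ne Q_t$, and let $V=\sum_{t<T}\|\mu_{t+1}-\mu_t\|_\infty$. The *oscillation* of an interval $I$ is $\max_{s,t\in I}\|\mu_s-\mu_t\|_\infty$. We write $\Upsilon(\varepsilon)$ for the largest number of disjoint intervals with oscillation above $\varepsilon$. Then
$$\Upsilon(\varepsilon)\le\min\{\Gamma,\,V/\varepsilon\}.\tag{1}$$

**Expected Regret:** The agent competes with the best arm of each round:
$$\mathcal R_T=\mathbb E\sum_{t=1}^T\Big[\max_a\mu_t(a)-\mu_t(a_t)\Big].$$
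We denote by $\mathcal R^*(\mathcal F,\Gamma,V)$ the minimax regret over realizable environments with $D_t=D$, at most $\Gamma$ changes, and variation at most $V$. We omit $V$ when it is unconstrained. The letters $c$ and $C$ denote positive absolute constants.

## III. Decision-Making Strategy

The policy works at levels $m=0,\dots,M$, where
$$M=\lceil\tfrac12\log_2T\rceil,\qquad \varepsilon_m=2^{-m},\qquad n_m=4^m\lceil16K\ln T\rceil .$$
Level $m$ monitors a set $\mathcal A_m$ of arms at accuracy of order $\varepsilon_m$. It does so through *probes*, which are windows of $n_m$ rounds. In each round $t$ of a probe, the arm is drawn uniformly from a set of $k_t$ arms that contains $\mathcal A_m$. We first explain how probes are evaluated and then how they are scheduled.

### A. Online Structure Learning under Delayed Feedback

An *expert* $g$ maps each signal sequence $z_{1:t}$ to a number in $[0,1]$. A set of experts is an *$\varepsilon$-cover* if, for every $f\in\mathcal F$ and every $z_{1:T}$, it contains a $g$ with $|g(z_{1:t})-f(z_t)|\le\varepsilon$ for all $t$. Any sup-norm $\varepsilon$-net of $\mathcal F$ is such a cover.

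Let $\mathcal G_m$ be a smallest $\varepsilon_m$-cover and let $H_m=\lfloor\log_2|\mathcal G_m|\rfloor$. If no finite cover exists, we set $H_m=\infty$, and level $m$ never forecasts.

For a probe $W$ of level $m$, an arm $a\in\mathcal A_m$, and a sequence $(x_t)$, define
$$\langle x\rangle_{W,a}=\frac1{n_m}\sum_{t\in W}k_t\,\mathbb 1\{a_t=a\}\,x_t .$$
For an expert $g$, we use $x_t=g(z_{1:t})$. Level $m$ keeps a set $\mathcal S_m$ of surviving experts. It starts as $\mathcal G_m$ and is never reset.

A probe yields up to two *reports*, each a vector indexed by $a\in\mathcal A_m$.

- The **exact report** is $\langle y\rangle_{W,a}$. It is issued when the last reward of $W$ arrives. At that time, we delete from $\mathcal S_m$ every $g$ with $|\langle g\rangle_{W,a}-\langle y\rangle_{W,a}|>5\varepsilon_m$ for some $a$.
- The **forecast** is the coordinatewise median of $\langle g\rangle_{W,a}$ over $g\in\mathcal S_m$. If it is permitted, it is issued as soon as $W$ ends.

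A report is *correct* if each coordinate is within $5\varepsilon_m$ of the exact report, and *wrong* otherwise.

### B. Adaptive Arm Selection

Each running level divides its time into *epochs*, and each epoch into consecutive windows of length $n_m$. The $i$th window is *marked* with probability $i^{-1/2}$. A marked window that is completed within its epoch is a probe.

The first report of an epoch becomes its *reference* $v_m$. If $m<M$, level $m+1$ then starts running on
$$\mathcal A_{m+1}=\Big\{a\in\mathcal A_m:\ v_m(a)\ge\max_{a'\in\mathcal A_m}v_m(a')-40\varepsilon_m\Big\}.\tag{2}$$

A later report that differs from $v_m$ by more than $13\varepsilon_m$ in some coordinate raises an *alarm*. The alarm restarts level $m$ and stops all finer levels. Coarser levels are kept, so a small change causes only a small loss.

An alarm is *genuine* if both the reference and the triggering report are correct. Otherwise, it is *false*. The agent learns which is the case within $D$ rounds. Level $m$ forecasts only after $H_m$ genuine alarms at levels $0,\dots,m$. By then, the environment has changed often enough to pay for learning the structure.

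**Algorithm 1: NSD-Audit**

*Input:* $K$, $T$, and the covers $\mathcal G_m$.

Start an epoch of level 0 with $\mathcal A_0=[K]$. For $t=1,\dots,T$:

1. Each running level that begins the $i$th window of its epoch marks it with probability $i^{-1/2}$.
2. Let $m_t$ be the smallest running level whose current window is marked. If there is none, take the largest running level. Draw $a_t$ uniformly from $\mathcal A_{m_t}$, set $k_t=|\mathcal A_{m_t}|$, and observe $z_t$.
3. Receive the rewards that are due. Issue the resulting exact reports and delete experts, also for probes of ended epochs. Record which past alarms are now known to be genuine.
4. For a probe of level $m$ ending at $t$, issue a forecast if $\mathcal S_m\neq\emptyset$ and at least $H_m$ alarms at levels $0,\dots,m$ are known to be genuine.
5. For each running level $m$ in increasing order, process the new reports of its current epoch.
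   - If there is no reference, install the report as $v_m$. If $m<M$, start level $m+1$ on the set (2) in round $t+1$.
   - Otherwise, if the report raises an alarm, end the epochs of all levels $m,m+1,\dots$ and discard their references. Start a new epoch of level $m$ in round $t+1$.

## IV. Theoretical Analysis

Let $L_m=1+\Upsilon(\varepsilon_m)$. Set $h_m=H_m$ if $\varepsilon_m\ge\zeta$, and $h_m=\infty$ otherwise. The policy knows none of $\Gamma$, $V$, $D$, and $\zeta$.

**Theorem 1.** *In every $\zeta$-consistent environment, NSD-Audit satisfies*
$$\mathcal R_T\le C\sum_{m=0}^M\min\Big\{\varepsilon_mT,\ (m+1)\sqrt{L_mKT\ln T}+(m+1)^2\varepsilon_mD\min\{L_m,h_m\}\Big\}.$$

*Proof.* Given in Appendix B.1.

**Corollary 1.** *If $\zeta=0$ and $\mathcal F$ lies in a linear space of dimension $N$, then*
$$\mathcal R_T\le C\sqrt{(\Gamma+1)KT}\,\ln^{5/2}T+CD\min\{N,\Gamma+1\}.$$
*For arbitrary $\zeta$ and $\mathcal F$, the same bound holds with $\Gamma+1$ in place of the minimum.*

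*Proof.* The volume bound gives a sup-norm $\varepsilon$-net of size at most $(1+2/\varepsilon)^N$, so $H_m\le N(m+2)$. Now use $L_m\le\Gamma+1$ and $\sum_m(m+2)^32^{-m}<\infty$. ∎

The next theorem answers the question of [2], which is the case $V=\infty$.

**Theorem 2.** *Let $S\ge2$, let $J=1+\min\{\Gamma,(V^2T/K)^{1/3}\}$, and let*
$$\Phi=\min\Big\{T,\ \sqrt{JKT}+D\min\{S,\Gamma+1,V+1\}\Big\}.$$
*Then $c\,\Phi\le\mathcal R^*([0,1]^S,\Gamma,V)\le C\,\Phi\ln^3T$. NSD-Audit attains the upper bound.*

*Proof.* Given in Appendix B.2.

For general classes, we use the sequential fat-shattering dimension [18]. A *tree* of depth $d$ assigns to each $\sigma\in\{\pm1\}^d$ and $i\le d$ a signal $\xi_i(\sigma)$ and a number $s_i(\sigma)\in[0,1]$. Both depend only on $\sigma_{<i}$. The tree is *$\varepsilon$-shattered* if, for every $\sigma$, some $f_\sigma\in\mathcal F$ satisfies
$$\sigma_i\big(f_\sigma(\xi_i(\sigma))-s_i(\sigma)\big)\ge\varepsilon\qquad\text{for all }i\le d.$$
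Let $\mathrm{fat}(\varepsilon)$ be the supremum of the depths of such trees. We call $\mathcal F$ *anchored* if there are signals $z^0,z^1$ with $f(z^0)=0$ and $f(z^1)=1$ for all $f\in\mathcal F$. Adjoining two such signals does not change $\mathrm{fat}$.

**Theorem 3.** *Let $\Phi_0=\min\{T,\sqrt{(\Gamma+1)KT}\}$ and*
$$\Psi=\sup_{\varepsilon>0}\ \varepsilon\,\min\big\{T,\ D(\Gamma+1),\ D\,\mathrm{fat}(\varepsilon)\big\}.$$
*For every $\mathcal F$, NSD-Audit gives $\mathcal R^*(\mathcal F,\Gamma)\le C(\Phi_0+\Psi)\ln^4T$. If $\mathcal F$ is anchored, then $\mathcal R^*(\mathcal F,\Gamma)\ge c\,(\Phi_0+\Psi/\ln T)$.*

*Proof.* Given in Appendix B.3.

**Computation:** The exact median requires enumerating the cover. For $\mathcal F=[0,1]^S$, a cutting-plane method avoids this. Forecast with the current iterate $\theta\in\mathbb R^S$, and make a cut whenever a new exact report would delete $\theta$.

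If $\varepsilon_m\ge\zeta$, inequality (3) below shows that no cut removes a point within sup-distance $\varepsilon_m$ of $f^*$. Vaidya's method [19] runs in polynomial time and makes $O(S\ln(S/\varepsilon_m))$ such cuts. Use this bound as $H_m$, and stop forecasting if it is exceeded.

A wrong forecast forces a new iterate within $D$ rounds, so Lemma 2 still holds. The analysis uses the forecaster only through that lemma. This gives a polynomial-time policy satisfying Corollary 1 with $S\ln S$ in place of $N$.

## V. Illustrative Examples

The following examples are consequences of the theorems. We report no simulations.

**The Conjectured Rate:** If $D\le\sqrt{KT}$, then $D\min\{S,\Gamma+1\}\le\sqrt{(\Gamma+1)KST}$. Hence, Corollary 1 proves the conjecture of [2] in this range. The conjecture fails in general. For $K=2$, $\Gamma+1=n$, $S=2n$, $D=n^3$, and $T=n^4$, it predicts $\tilde O(T^{3/4})$, while the minimax regret is linear in $T$.

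**Structural Equation Models:** Suppose that an arm generates an observed exogenous input $\mathbf z\in\mathbb R^N$. As in [1], let the payoff have conditional mean $\mathbf 1^\top(\mathbf I-\mathbf A)^{-1}\mathbf z$, here normalized to $[0,1]$. If only the payoff is delayed, Corollary 1 bounds the price of delay by $O(D\min\{N,\Gamma+1\})$. The graph may be cyclic, its ordering unknown, and the payoff noisy.

**Smooth Maps:** For 1-Lipschitz maps on $[0,1]^q$ with anchors adjoined, $\mathrm{fat}(\varepsilon)$ has order $\varepsilon^{-q}$ for $\varepsilon\le1/2$. A $2\varepsilon$-separated grid gives the lower bound, and metric entropy [21] gives the upper bound. When $(\Gamma+1)D\le T$, the price of delay is therefore $\tilde\Theta(D(\Gamma+1)^{1-1/q})$ for fixed $q$. A scalar signal reduces it to $\tilde\Theta(D)$.

**Thresholds:** For threshold maps of a scalar signal, binary search gives $\mathrm{fat}(1/2)=\infty$. Although the class has one parameter, the worst-case price of delay is $\tilde\Theta(\min\{T,(\Gamma+1)D\})$, as if there were no signals.

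## VI. Conclusion

We determined the minimax regret of NSD bandits with intermediate observations up to logarithmic factors. At each accuracy, delay is paid once per change or once per bit of unknown structure, whichever is cheaper. One policy attains this rate without knowing the amount of change or whether the signals are reliable. Removing the remaining logarithms, and treating heavy-tailed delays or environments that react to the agent, are left open.

## VII. Appendix

### A. Notations

For a window $W$ of level $m$, let $\bar\mu_W$ be the average of $\mu_t$ over its $n_m$ scheduled rounds, with $\mu_t=\mu_T$ for $t>T$. This vector is determined when $W$ begins. Define
$$\bar\Upsilon_m=\sum_{k\le m}\Upsilon(\varepsilon_k),\qquad u_m=\min\{h_m,\,1+\bar\Upsilon_m\}.$$
The sequence $u_m$ is nondecreasing. Moreover,
$$1+\bar\Upsilon_m\le(m+1)L_m,\qquad u_m\le(m+1)\min\{L_m,h_m\}.$$

Let $t_1$ be the round of the first wrong forecast of level $m$. Let $t_{r+1}$ be the round of its first wrong forecast after $t_r+D$. The intervals $[t_r,t_r+D]$ are the *blackouts* of level $m$. Every wrong report of level $m$ is issued in one of them. An epoch of level $m$ is *covered* if it lies within a single blackout of some level $k\le m$.

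A window of level $m$ is *bad* if a reference is present when it begins and
$$|\bar\mu_W(a)-v_m(a)|>19\varepsilon_m\quad\text{for some }a\in\mathcal A_m.$$
A round of an epoch is a *waiting round* if either

- it follows the first window and there is still no reference, or
- it follows the completion of a marked bad window of that epoch.

We write $\ell_e$ for the length of epoch $e$ and set
$$\Lambda_m=\sum_{e\text{ of level }m}\min\{\ell_e,\sqrt{n_m\ell_e}\}.$$

### B. Main Results

**Lemma 1.** *With probability at least $1-6T^{-3}$, every probe $W$ of every level $m$ satisfies, for all $a\in\mathcal A_m$,*
$$|\langle y\rangle_{W,a}-\bar\mu_W(a)|\le\varepsilon_m,\qquad|\langle f^*\rangle_{W,a}-\bar\mu_W(a)|\le\varepsilon_m+\zeta,\qquad\langle1\rangle_{W,a}\le2 .$$

*Proof.* The set $\mathcal A_m$ is constant during an epoch of level $m$. In a marked window we have $m_t\le m$, so $\mathcal A_m\subseteq\mathcal A_{m_t}$.

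Take $x_t$ to be $y_t$, $f^*(z_t)$, or $1$. The variable $k_t\mathbb 1\{a_t=a\}x_t$ lies in $[0,K]$ and has conditional second moment at most $K$. Its conditional mean is $\mu_t(a)$, within $\zeta$ of $\mu_t(a)$, or $1$, respectively.

Freedman's inequality [20] states that a martingale with increments bounded by $b$ and total conditional variance at most $w$ exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2w+2bx/3))$. Apply it to the centered sum, stopped if the epoch ends. A deviation above $n_m\varepsilon_m$ has probability at most
$$2\exp\big(-3n_m\varepsilon_m^2/(8K)\big)\le2T^{-6}.$$
There are at most $3KT(M+1)\le3T^3$ choices of sequence, arm, starting round, and level. ∎

Call this event $\mathcal E$. On $\mathcal E$, every correct report is within $6\varepsilon_m$ of $\bar\mu_W$.

**Lemma 2.** *Level $m$ has at most $H_m+1$ blackouts. If $\mathcal E$ holds and $\varepsilon_m\ge\zeta$, it has at most $H_m$ blackouts, and $\mathcal S_m$ never becomes empty.*

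*Proof.* If a median misses the exact report by more than $5\varepsilon_m$, so do at least half of the experts that produced it. These experts are deleted within $D$ rounds. Hence, at round $t_r$,
$$1\le|\mathcal S_m|\le2^{-(r-1)}|\mathcal G_m|,$$
which proves the first claim.

For the second claim, choose $g^*\in\mathcal G_m$ that approximates $f^*$ on the realized signal sequence. For every probe,
$$|\langle g^*\rangle_{W,a}-\langle y\rangle_{W,a}|\le\varepsilon_m\langle1\rangle_{W,a}+(\varepsilon_m+\zeta)+\varepsilon_m\le5\varepsilon_m.\tag{3}$$
This bound is pathwise, so $g^*$ may depend on the data. Thus, $g^*$ is never deleted. If it is the only survivor, the forecast is correct. Therefore, $|\mathcal S_m|\ge2$ at each $t_r$, which gives $r\le H_m$. ∎

**Lemma 3.** *On $\mathcal E$, the following hold for every $m$.*

1. *Levels $0,\dots,m$ raise at most $\bar\Upsilon_m$ genuine alarms.*
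2. *Level $m$ has at most $u_m$ blackouts.*
3. *The covered epochs of level $m$ have total length at most $2D(m+1)u_m$.*
4. *At most $2(m+1)u_m$ uncovered epochs of level $m$ are ended by false alarms.*

*Consequently,*
$$\Lambda_m\le2D(m+1)u_m+(m+1)\sqrt{3n_mTL_m}.\tag{4}$$

*Proof.* (1) A genuine alarm at level $k$ involves two windows of one epoch. Their mean vectors differ by more than $13\varepsilon_k-12\varepsilon_k$, so that epoch has oscillation above $\varepsilon_k$. Epochs of one level are disjoint. Hence, level $k$ raises at most $\Upsilon(\varepsilon_k)$ genuine alarms.

(2) If level $m$ ever forecasts, then $H_m\le\bar\Upsilon_m$ by part 1. The claim follows from Lemma 2.

(3) Levels $0,\dots,m$ have at most $(m+1)u_m$ blackouts in total. Each has length $D+1\le2D$.

(4) Suppose that an uncovered epoch of level $m$ ends at round $t$ by a false alarm at level $k\le m$.

If $t$ lies in a blackout of level $k$, the epoch began before that blackout and contains its first round. This happens at most once per blackout.

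Otherwise, the triggering report is correct, so the reference of level $k$ is wrong. That reference was installed during a blackout of level $k$ and remained in force after the blackout ended. This also happens at most once per blackout.

Finally, every epoch ends by an alarm at a level $k\le m$ or at the horizon. The number of uncovered epochs is thus at most
$$1+\bar\Upsilon_m+2(m+1)u_m\le3(m+1)^2L_m .$$
Their lengths sum to at most $T$. The Cauchy–Schwarz inequality and part 3 give (4). ∎

The next lemma plays the role of the delayed counting bound in [1, Lemma 1].

**Lemma 4.** *On $\mathcal E$, level $m$ has at most $12D(m+1)u_m$ waiting rounds.*

*Proof.* Call the first window of an epoch and its first marked bad window *critical*. Any report of the former installs a reference if none exists. Any correct report of the latter raises an alarm if the epoch is still running, since it differs from $v_m$ by more than $19\varepsilon_m-6\varepsilon_m$.

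Exact reports are correct and arrive within $D$ rounds. Each critical window therefore causes at most $D$ waiting rounds, and each epoch has at most $2D$.

A critical window with a correct forecast causes no waiting. The waiting rounds caused by critical windows with wrong forecasts lie within $2D$ rounds after the start of a blackout of level $m$. They number at most $2Du_m$. It remains to consider critical windows without a forecast.

*Case 1: $u_m=1+\bar\Upsilon_m$.* By Lemma 3, there are at most $u_m+2(m+1)u_m$ uncovered epochs in total.

*Case 2: $u_m<1+\bar\Upsilon_m$.* Then $u_m=H_m$ and $\varepsilon_m\ge\zeta$, so $\mathcal S_m$ is never empty. If $H_m=0$, every probe receives a forecast and nothing remains to count.

Otherwise, let $s$ be the round of the $H_m$th genuine alarm at levels $0,\dots,m$, or $s=T$ if there are fewer. Every probe ending at or after $s+D$ receives a forecast. Hence, the remaining waiting rounds lie in $[1,s+2D]$, and at most $2D\le2Du_m$ of them follow $s$. By Lemma 3, at most $u_m+2(m+1)u_m$ uncovered epochs meet $[1,s]$.

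In both cases, we count all rounds of covered epochs as waiting rounds and obtain the total
$$2Du_m+2Du_m+2D\big(u_m+2(m+1)u_m\big)+2D(m+1)u_m\le12D(m+1)u_m.\qquad∎$$

**Lemma 5** ([17], [18]). *For $m\le M$, we have $H_m\le C\,\mathrm{fat}(\varepsilon_m/4)\ln T$.*

*Proof.* Let $\alpha=\varepsilon_m/4$, assume that $d=\mathrm{fat}(\alpha)$ is finite, and let $Y=\{0,\alpha,\dots,1\}$. For $\mathcal V\subseteq\mathcal F$ and $y\in Y$, put
$$\mathcal V_{z,y}=\{f\in\mathcal V:|f(z)-y|\le\alpha/2\}.$$
Let $\hat y(\mathcal V,z)$ be the smallest $y$ that maximizes the dimension of $\mathcal V_{z,y}$ at scale $\alpha$. The empty class has dimension $-1$.

If $\mathcal V\ne\emptyset$ and $|y-\hat y|\ge3\alpha$, then $\mathcal V_{z,y}$ has smaller dimension than $\mathcal V$. Otherwise, $\mathcal V_{z,y}$ and $\mathcal V_{z,\hat y}$ would both have full dimension. Joining their trees under the root $(z,(y+\hat y)/2)$ would give a deeper tree shattered by $\mathcal V$.

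Define one expert for each list of at most $d$ rounds with labels in $Y$. The expert starts with $\mathcal V=\mathcal F$. In an unlisted round, it outputs $\hat y(\mathcal V,z_t)$. In a listed round, it outputs the label $y$ and replaces $\mathcal V$ by $\mathcal V_{z_t,y}$.

Given $f$ and $z_{1:T}$, build a list in order of time. Let $y$ be a grid point nearest to $f(z_t)$, and list round $t$ with label $y$ exactly when $|y-\hat y|\ge3\alpha$. Then $f$ stays in $\mathcal V$, at most $d$ rounds are listed, and every error is at most $2.5\alpha\le\varepsilon_m$. There are at most $(1+T|Y|)^d$ experts, and $|Y|\le8\sqrt T+1$. ∎

#### 1) Proof of Theorem 1

Call a running level $m$ *busy* in round $t$ if at least one of the following holds:

- its current window is marked;
- it has no reference;
- $|v_m(a)-\mu_t(a)|>20\varepsilon_m$ for some $a\in\mathcal A_m$.

Let $B_m$ be the number of rounds in which level $m$ is busy.

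Fix $t$ and let $m$ be the smallest busy level. If none is busy, all levels are running, and we take $m=M$. In either case $m_t\ge m$, so $a_t\in\mathcal A_m$.

For every $k<m$, the reference $v_k$ is accurate to $20\varepsilon_k$ on $\mathcal A_k$. By (2) and induction, a best arm of round $t$ belongs to $\mathcal A_0,\dots,\mathcal A_m$. For $m\ge1$, every arm in $\mathcal A_m$ then has gap at most $(20+40+20)\varepsilon_{m-1}=160\varepsilon_m$. The same bound is trivial for $m=0$. Therefore,
$$\mathcal R_T\le160\Big(\varepsilon_MT+\sum_{m=0}^M\varepsilon_m\mathbb E[B_m]\Big).\tag{5}$$

Call a bad window *early* if no marked bad window precedes it in its epoch. Every busy round of level $m$ is of at least one of the following types.

- (a) It lies in the first window of its epoch, in the last, or in the one during which the reference is installed.
- (b) It lies in a marked window with index $i\ge2$.
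- (c) It lies in a completed window with oscillation above $\varepsilon_m$.
- (d) It lies in an early bad window.
- (e) It is a waiting round.

To see this, take a busy round that is not of type (a), (b), (c), or (e). Its window is completed and unmarked, began with a reference, and has oscillation at most $\varepsilon_m$. The reference is off by more than $20\varepsilon_m$ in that round, so the window is bad. The window is early because the round is not a waiting round.

Type (a) contributes at most $3\sum_e\min\{\ell_e,n_m\}\le3\Lambda_m$ rounds.

For type (b), replace each marking coin by its conditional mean. The expected contribution is at most
$$\mathbb E\sum_en_m\sum_{i=2}^{\lceil\ell_e/n_m\rceil}i^{-1/2}\le2\,\mathbb E[\Lambda_m].$$

Completed windows are disjoint. Hence, type (c) contributes at most $\min\{T,n_m\Upsilon(\varepsilon_m)\}\le\sqrt{n_mTL_m}$ rounds.

For type (d), the index $i(W)$ and the event that $W$ is early and bad are determined before the coin of $W$ is tossed. Thus,
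$$\mathbb E\sum_W\mathbb 1\{W\text{ early, bad}\}=\mathbb E\sum_W\mathbb 1\{W\text{ early, bad, marked}\}\sqrt{i(W)} .$$
Each epoch has at most one nonzero term on the right. For that term $i(W)\ge2$, so $\ell_e>n_m$ and $i(W)\le2\ell_e/n_m$. Type (d) therefore contributes at most $\sqrt2\,\mathbb E[\Lambda_m]$ rounds in expectation.

On $\mathcal E$, we apply (4) and Lemma 4. Outside $\mathcal E$, both $\Lambda_m$ and the number of waiting rounds are at most $T$. It follows that
$$\mathbb E[B_m]\le C(m+1)\sqrt{n_mTL_m}+C(m+1)^2D\min\{L_m,h_m\}.$$
We also have $B_m\le T$ and $\varepsilon_m\sqrt{n_m}\le C\sqrt{K\ln T}$. Substitute these bounds into (5). Since $\varepsilon_MT\le\sqrt T$, the term $\varepsilon_MT$ equals the last summand in the theorem and is absorbed. ∎

#### 2) Proof of Theorem 2

*Upper bound.* For every $\varepsilon>0$,
$$\min\Big\{\varepsilon T,\sqrt{KTV/\varepsilon}\Big\}\le(KV)^{1/3}T^{2/3}.$$
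Together with (1), this bounds the terms of Theorem 1 that do not involve $D$ by $C\sqrt{JKT}\ln^{5/2}T$ in total. Since $H_m\le S(m+2)$, the delay terms sum to at most
$$CD\min\{S,\ \Gamma+1,\ 1+V\ln^3T\}.$$
The regret is also at most $T$.

*Statistical lower bound.* We use the construction of [5, Theorem 5.1]. In a Bernoulli bandit with $n$ rounds, give a uniformly random arm the mean $\frac12+\Delta$, where $\Delta=\frac14\min\{1,\sqrt{K/n}\}$, and give all other arms the mean $\frac12$. Then every policy has expected regret at least $\frac1{20}\min\{n,\sqrt{Kn}\}$.

Two signals with deterministic rewards 0 and 1 embed any Bernoulli bandit in our model. Concatenate $j=\min\{T,\lfloor J\rfloor\}$ independent copies of length $n=\lfloor T/j\rfloor$, extending the last to the horizon. There are at most $j-1\le\Gamma$ changes.

Put $x=(V^2T/K)^{1/3}$. If $j\ge2$, then $j-1\le x$ and $j\le2x$. The variation is therefore at most $\frac x4\sqrt{4Kx/T}=V/2$. The expected regret is at least
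$$\tfrac1{40}\min\{T,\sqrt{jKT}\}\ge c\min\{T,\sqrt{JKT}\}.$$

*Delay lower bound.* Use $j=\min\{\lfloor S/2\rfloor,\Gamma+1,\lfloor V\rfloor+1\}$ stages of $D$ rounds. Truncate them at the horizon, or extend the last one to reach it.

Each stage has its own pair of signals. Their rewards are $(1,0)$ or $(0,1)$, according to an independent fair coin. Arm 1 emits the first signal, and all other arms emit the second. This environment is realizable and respects both budgets.

No reward from a stage is available during its first $D$ decisions. Each such decision thus has expected regret $1/2$, and the total is at least $\frac12\min\{T,jD\}$. The larger of the two lower bounds is at least $c\,\Phi$. ∎

#### 3) Proof of Theorem 3

*Upper bound.* By Lemma 5,
$$\min\big\{\varepsilon_mT,\ (m+1)^2\varepsilon_mD\min\{\Gamma+1,H_m\}\big\}\le C\,\Psi\ln^3T .$$
Sum over $m$ in Theorem 1 and use $\mathcal R_T\le T$.

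*Lower bound.* The anchors embed Bernoulli bandits, so the previous proof gives $c\,\Phi_0$.

For the delay term, fix $\varepsilon$ with $d=\mathrm{fat}(\varepsilon)\ge1$. The reward at one node of a shattered tree may reveal later signs, because shattering prescribes only a margin. We limit this leakage by using only a sparse random subset of the depths.

Let $b=\lceil8\ln(D+1)\rceil$ and suppose first that $d\ge b$. Set
$$n=\min\{\Gamma+1,\ \lfloor d/b\rfloor,\ \lfloor T/D\rfloor\},$$
and take an $\varepsilon$-shattered tree of depth $nb$. Draw $\sigma$ uniformly. Independently, draw each $\pi_j$ uniformly from $P_j=\{(j-1)b+1,\dots,jb\}$, for $j\le n$.

Rewards are Bernoulli with mean $f_\sigma(z)$. There are $n$ stages of $D$ rounds, after which the environment stays fixed. In stage $j$, arm 1 emits $\xi_{\pi_j}(\sigma)$. Every other arm emits $z^1$ with probability $s_{\pi_j}(\sigma)$ and $z^0$ otherwise. Each decision in stage $j$ is thus a guess of $\sigma_{\pi_j}$, and a wrong guess costs at least $\varepsilon$.

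Generate in advance the $D$ potential rewards of arm 1 in stage $j$, and let $Y_j$ be their sum. Given $Y_j$, their order is uniformly random. No reward of stage $j$ arrives in time for a decision of that stage. Hence, these decisions are conditionally independent of $\sigma_{\pi_j}$ given $(\pi,\sigma_{<\pi_j},Y_{<j})$.

Let $I_j=I(\sigma_{\pi_j};Y_{<j}\mid\sigma_{<\pi_j},\pi)$, where $I$ denotes mutual information. By Pinsker's inequality, each guess in stage $j$ is wrong with probability at least $\frac12-\sqrt{I_j/2}$.

The index $\pi_j$ is independent of $\sigma$, $Y_{<j}$, and the other indices taken together. Therefore,
$$I_j=\frac1b\sum_{i\in P_j}I(\sigma_i;Y_{<j}\mid\sigma_{<i},\pi)\le\frac1b\sum_{i\in P_j}I(\sigma_i;Y_{1:n}\mid\sigma_{<i},\pi).$$
Each $Y_j$ takes at most $D+1$ values, so the chain rule gives
$$\sum_{j=1}^nI_j\le\frac1b\,I(\sigma;Y_{1:n}\mid\pi)\le\frac{n\ln(D+1)}b\le\frac n8 .$$
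By concavity, the average error probability is at least $1/4$. The expected regret is thus at least $\varepsilon Dn/4$.

If $1\le d<b$, use a single stage at the root. Nothing has leaked, so the regret is at least $\varepsilon D/2\ge\varepsilon Dd/(2b)$.

In both cases, the regret is at least
$$\frac{c\,\varepsilon}{\ln T}\min\{T,\ D(\Gamma+1),\ Dd\}.$$
Taking the supremum over $\varepsilon$ completes the proof. ∎

## References

[1] S. Ghoorchian and S. Maghsudi, "Non-stationary delayed combinatorial semi-bandit with causally related rewards," arXiv:2307.09093, 2023.

[2] C. Vernade, A. György, and T. Mann, "Non-stationary delayed bandits with intermediate observations," *ICML*, 2020. arXiv:2006.02119.

[3] E. Esposito, S. Masoudian, H. Qiu, D. van der Hoeven, N. Cesa-Bianchi, and Y. Seldin, "Delayed bandits: When do intermediate observations help?" *ICML*, 2023. arXiv:2305.19036.

[4] T. Mann et al., "Learning from delayed outcomes via proxies with applications to recommender systems," *ICML*, 2019.

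[5] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM Journal on Computing*, 2002.

[6] O. Besbes, Y. Gur, and A. Zeevi, "Stochastic multi-armed-bandit problem with non-stationary rewards," *NeurIPS*, 2014.

[7] P. Auer, P. Gajane, and R. Ortner, "Adaptively tracking the best bandit arm with an unknown number of distribution changes," *COLT*, 2019.

[8] Y. Chen, C.-W. Lee, H. Luo, and C.-Y. Wei, "A new algorithm for non-stationary contextual bandits: Efficient, optimal and parameter-free," *COLT*, 2019.

[9] C.-Y. Wei and H. Luo, "Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach," *COLT*, 2021.

[10] J. Suk and S. Kpotufe, "Tracking most significant arm switches in bandits," *COLT*, 2022.

[11] P. Joulani, A. György, and C. Szepesvári, "Online learning under delayed feedback," *ICML*, 2013.

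[12] T. Lancewicki, S. Segal, T. Koren, and Y. Mansour, "Stochastic multi-armed bandits with unrestricted delay distributions," *ICML*, 2021.

[13] O. Schlisselberg, M. Zhang, and Y. Mansour, "Near-optimal stochastic linear bandits with delay," arXiv:2606.16656, 2026.

[14] Y. Wan et al., "Non-stationary delayed online convex optimization: From full-information to bandit setting," arXiv:2305.12131.

[15] N. Littlestone, "Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm," *Machine Learning*, 1988.

[16] M. Weinberger and E. Ordentlich, "On delayed prediction of individual sequences," *IEEE Transactions on Information Theory*, 2002.

[17] S. Ben-David, D. Pál, and S. Shalev-Shwartz, "Agnostic online learning," *COLT*, 2009.

[18] A. Rakhlin, K. Sridharan, and A. Tewari, "Online learning: Random averages, combinatorial parameters, and learnability," *NeurIPS*, 2010.

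[19] P. Vaidya, "A new algorithm for minimizing convex functions over convex sets," *Mathematical Programming*, 1996.

[20] D. Freedman, "On tail probabilities for martingales," *Annals of Probability*, 1975.

[21] A. Kolmogorov and V. Tikhomirov, "ε-entropy and ε-capacity of sets in function spaces," *Uspekhi Matematicheskikh Nauk*, 1959.
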